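\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\G}{\mathcal G}
\newcommand{\NN}{\mathcal N}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}

\title{\textbf{Consistency of Bayesian Quantile Regression Neural Networks:\\
A Direct Approach}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives a short proof of Hellinger posterior consistency for the
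quantile regression neural network of Jantre, Bhattacharya and Maiti (2020),
with $p$ covariates, normal priors and up to $n^a$ hidden nodes, for any $a<1$.
One pointwise bound on the posterior density replaces the sieve, the bracketing
entropy and the likelihood ratio inequality of Wong and Shen. The same bound
shows that the predictive quantile converges in measure. Their Theorem~1 asserts
convergence in $L_1$, and we recover this assertion only in part. We show that
the corollary from which it was deduced is false. By a separate elementary
argument, we prove $L_1$ convergence when $a<1/2$ or $p\le3$, and on every
interior subcube of the covariate space for all $a$ and $p$. Convergence in $L_1$
up to the boundary is not settled when both $a\ge1/2$ and $p\ge4$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Quantile regression \citep{KB78} describes how a chosen quantile of a response
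varies with the covariates. Its usual Bayesian form, due to \citet{YM01}, takes
the likelihood from the asymmetric Laplace distribution (ALD). Neural networks
with one hidden layer are natural models for a nonlinear quantile function,
because they approximate every continuous function on a cube uniformly
\citep{Cy89,Fu89}. \citet{JBM20} combined these ingredients in the Bayesian
quantile regression neural network (BQRNN) and studied its consistency as the
network grows with the sample size.

Their analysis adapts that of \citet{Lee00} for mean regression, which builds on
\citet{BSW99}. It constructs a sieve, bounds its bracketing entropy, applies a
uniform likelihood ratio inequality of \citet{WS95}, and estimates the prior mass
of both the complement of the sieve and a Kullback--Leibler neighborhood.

A second approach to consistency starts from the square root of the likelihood
ratio. It goes back to \citet{WH01}, the closest predecessor of our argument.
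For fractional posteriors it requires only a prior mass condition
\citep{Zh06,BPY19}, and \citet{NWA26} use it in that form for shallow networks.
The ordinary posterior needs a further input. This can be control of the largest
likelihood ratio \citep{WH01,BW26}, or summability of the square roots of the
prior masses in a Hellinger cover \citep{Wa04}.

In this article we observe that, for the BQRNN, the further input takes a few
lines. The posterior density integrates to one and changes slowly on small cubes,
so it cannot be large anywhere. This gives Hellinger consistency, and convergence
of the predictive quantile in measure, under all the hypotheses allowed by
\citet{JBM20}. The complete proof consists of Lemmas
\ref{lem:density}--\ref{lem:quantile} and Appendices
\ref{pf:moment}--\ref{pf:cor}. It uses no covering argument, and the only
result it quotes is universal approximation.

Theorem~1 of \citet{JBM20} states that the predictive quantile converges in
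$L_1$. It is deduced from their Corollary~3, whose proof passes from pointwise to
$L_1$ convergence by Scheff\'e's theorem. The hypothesis of that theorem is not
verified, and Example~\ref{ex} below shows that the corollary is false. The
difficulty is that a network can be very large on a small set containing no data.
\citet{NWA26} meet the same difficulty in their setting; they clip the network
and leave the unclipped case open. We prove the $L_1$ statement, without
clipping, when there are at most three covariates or at most $n^a$ nodes with
$a<1/2$. \emph{In the remaining case we fall short of the full statement}: we
prove it on every interior subcube, but not up to the boundary.

Section~\ref{sec:bqr} fixes notation for the ALD. Section~\ref{sec:bqrnn}
describes the model, states the results and outlines the argument, and
Section~\ref{sec:concl} concludes. The lemmas are proved in
Appendix~\ref{app:lemmas} and the theorems in Appendix~\ref{app:thms}.

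\section{Bayesian Quantile Regression}\label{sec:bqr}

Fix a level $\tau\in(0,1)$. The check function and the ALD density with unit
scale are
\[
 \rho_\tau(z)=z\{\tau-I(z<0)\},\qquad h(z)=\tau(1-\tau)e^{-\rho_\tau(z)}.
\]
The function $\rho_\tau$ is $1$-Lipschitz, and $\rho_\tau(z)\ge\kappa\abs z$ with
$\kappa=\min(\tau,1-\tau)$. The distribution function $F$ of $h$ is continuous
and strictly increasing, with $F(0)=\tau$. Hence the density $h(\cdot-u)$ has
$\tau$th quantile $u$. Its Hellinger affinity with $h$ is
\[
 \alpha(u)=\int\sqrt{h(z)h(z-u)}\dd z .
\]

\section{Bayesian Quantile Regression Neural Network}\label{sec:bqrnn}

\subsection{Model}

We use the setting in which \citet[Appendices A and B]{JBM20} carry out their
proofs. The covariate is uniform on $\X=[0,1]^p$, and the response has a unit
scale ALD whose location is the true conditional quantile $\mu_0$. Thus
$(X_1,Y_1),\dots,(X_n,Y_n)$ are independent with density
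$f_0(x,y)=h(y-\mu_0(x))$. We assume only that $\mu_0$ is integrable, which
includes the continuous and the square integrable cases.

Write $\tilde x=(1,x_1,\dots,x_p)^T$ and $\psi(z)=1/(1+e^{-z})$. The model with
$k_n$ hidden nodes is
\[
 \mu_\theta(x)=\beta_0+\sum_{j=1}^{k_n}\beta_j\psi(\gamma_j^T\tilde x),\qquad
 f_\theta(x,y)=h(y-\mu_\theta(x)).
\]
The vector $\theta=(\beta,\gamma)$ has $d=(p+2)k_n+1$ coordinates. Under the
prior they are independent $N(0,\sigma_0^2)$ variables, with $\sigma_0$ fixed.
The posterior $\Pi_n$ therefore has density $q_n=w/Z$ on $\R^d$, where
\[
 R_n(\theta)=\prod_{i=1}^n\frac{f_\theta(X_i,Y_i)}{f_0(X_i,Y_i)},\qquad
 w(\theta)=R_n(\theta)e^{-\norm\theta^2/(2\sigma_0^2)},\qquad
 Z=\int w(\theta)\dd\theta .
\]
The estimator $\hat\mu_n(x)$ is the conditional $\tau$th quantile of the
predictive density $\int f_\theta\dd\Pi_n$. This density is a mixture of ALD
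densities, so $\hat\mu_n(x)$ is the unique solution of
\begin{equation}\label{eq:pred}
 \int F\big(\hat\mu_n(x)-\mu_\theta(x)\big)\dd\Pi_n(\theta)=\tau .
\end{equation}

For vectors, $\norm\cdot$ is the Euclidean norm. For functions on $\X$ we use the
supremum norm $\norm g_\infty$ and
\[
 \norm g_1=\int_\X\abs{g(x)}\dd x,\qquad
 \norm g_n=\frac1n\sum_{i=1}^n\abs{g(X_i)} .
\]
We set $c=1/(10\sigma_0^2)$ throughout. The letter $C$ denotes a constant that
does not depend on $n$, $\theta$ or the data, and may change from line to line.

\subsection{Theoretical Validity: Posterior Consistency}

The squared Hellinger distance from the truth is
\[
 D_H^2(f_\theta,f_0)=\iint\big(\sqrt{f_\theta}-\sqrt{f_0}\big)^2\dd x\dd y
 =2\int_\X\{1-\alpha(\mu_\theta-\mu_0)\}\dd x .
\]

\begin{definition}
The posterior is \emph{Hellinger consistent} if
$\Pi_n\{\theta:D_H(f_\theta,f_0)>\epsilon\}\pto0$ for each $\epsilon>0$. The
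estimator is \emph{$L_1$ consistent on} $A\subset\X$ if
$\int_A\abs{\hat\mu_n-\mu_0}\dd x\pto0$.
\end{definition}

Our version of Theorem~1 of \citet{JBM20} is the following.

\begin{theorem}\label{thm:L1}
Suppose that $k_n\to\infty$ and $k_n\le n^a$, where $0<a<1$.
\begin{enumerate}[label=(\alph*)]
\item If $a<1/2$ or $p\le3$, then $\hat\mu_n$ is $L_1$ consistent on $[0,1]^p$.
\item For all $a$ and $p$, and each $\eta\in(0,1/2)$, $\hat\mu_n$ is $L_1$
consistent on $[\eta,1-\eta]^p$.
\end{enumerate}
\end{theorem}

Everything we need to know about the posterior is contained in one exponential
moment bound. It holds in every dimension, under a growth condition weaker than
$k_n\le n^a$.

\begin{theorem}\label{thm:moment}
Suppose that $k_n\to\infty$ and $k_n\log n=o(n)$. Let $D_n(\theta)\ge0$ be a
measurable function of $\theta$ and the data such that
\begin{equation}\label{eq:cond}
 \E\big[e^{nD_n(\theta)}R_n(\theta)^{1/2}\big]\le1\qquad\text{for all }\theta .
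\end{equation}
Then the nonnegative random variable
\[
 M_n=\frac1n\log\int e^{nD_n(\theta)+c\norm\theta^2}\dd\Pi_n(\theta)
\]
satisfies $\E M_n\to0$. In particular, $\int D_n\dd\Pi_n\pto0$.
\end{theorem}

\begin{corollary}\label{cor}
Suppose that $k_n\to\infty$ and $k_n\log n=o(n)$. Then
\begin{enumerate}[label=(\alph*)]
\item the posterior is Hellinger consistent;
\item $\int_\X\min(1,\abs{\hat\mu_n-\mu_0})\dd x\pto0$, that is,
$\hat\mu_n(X)-\mu_0(X)\pto0$ at an independent covariate $X$;
\item $\int\norm{\mu_\theta-\mu_0}_n\dd\Pi_n\pto0$ and
$\norm{\hat\mu_n-\mu_0}_n\pto0$.
\end{enumerate}
\end{corollary}

We outline the proofs here. Integrating $w$ over a small cube with a corner at
$\theta$ bounds $Z$ below by a multiple of $w(\theta)$. We use this bound twice,
at $\theta$ and at a fixed network $\theta^*$ close to $\mu_0$, and take the
geometric mean. This bounds $q_n(\theta)$ by a multiple of
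$\{w(\theta)/w(\theta^*)\}^{1/2}$ (Lemma~\ref{lem:density}). Only the square root
of $R_n(\theta)$ now appears, so \eqref{eq:cond} and a Gaussian integral give
Theorem~\ref{thm:moment}. Two choices of $D_n$ give Corollary~\ref{cor}.

Theorem~\ref{thm:L1} follows from Corollary~\ref{cor}(c) once $\norm\cdot_1$ is
bounded by a multiple of $\norm\cdot_n$, up to a vanishing error, for networks
with $\norm\theta=O(\sqrt n)$. This comparison involves only the covariates. It
is proved in Lemmas \ref{lem:atoms}--\ref{lem:compare}, and it is the only source
of the restrictions in Theorem~\ref{thm:L1}. The next example shows that some
additional step is necessary.

\begin{example}\label{ex}
Corollary~3 of \citet{JBM20} asserts $L_1$ consistency on $\X$ for all priors
with two properties. First, the prior probability that some parameter exceeds
$\exp(n^{b-a})$ in absolute value is exponentially small, where $a<b<1$. Second,
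each Kullback--Leibler neighborhood of $f_0$ has prior probability $e^{-o(n)}$.

Let $\mu_0=0$. Put prior mass $1/n$ on the zero network and mass $1-1/n$ on
\[
 s_n(x)=n^3\psi(n-n^3x_1).
\]
Both properties hold. With probability at least $1-2/n$, every $X_i$ has first
coordinate at least $2n^{-2}$. On this event $0\le s_n(X_i)\le n^3e^{-n}$, so the
two log-likelihoods differ by at most $n^4e^{-n}$. The zero network then has
posterior mass below $\tau/2$ for large $n$, and \eqref{eq:pred} gives
$\hat\mu_n\ge s_n+F^{-1}(\tau/2)$. Since $s_n\ge n^3/2$ on $\{x_1\le n^{-2}\}$,
we obtain $\norm{\hat\mu_n-\mu_0}_1\ge n/2-C$. This refutes the corollary. The
prior is not normal, so the example does not refute their Theorem~1.
\end{example}

\section{Conclusion}\label{sec:concl}

Hellinger consistency of the BQRNN posterior follows from a Lipschitz bound on
the log-likelihood, universal approximation and a Gaussian integral. The same
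calculation controls the predictive quantile at a new covariate and, on average,
at the observed covariates.

The integrated error is more delicate, because the networks are not uniformly
bounded. For $p\ge4$ and $a\ge1/2$, Theorem~\ref{thm:L1}(b) shows that any
failure of $L_1$ consistency must come from a boundary layer of vanishing width.
We neither prove nor disprove that such a failure can occur under the normal
prior.

\appendix

\section{Lemmas for Posterior Consistency Proof}\label{app:lemmas}

\subsection{Lemmas for Theorem \ref{thm:moment} and Corollary \ref{cor}}

A fixed network $\mu^*$ belongs to the model as soon as $k_n$ is large enough:
we give the unused nodes zero parameters. The norm of the resulting vector
$\theta^*$ does not depend on $n$.

\begin{lemma}\label{lem:density}
There is a constant $C_*$, depending only on $\sigma_0$ and $\norm{\theta^*}$,
such that for all data and all $\theta$,
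\[
 q_n(\theta)\le C_*(nd)^d
 \left\{\frac{R_n(\theta)}{R_n(\theta^*)}\right\}^{1/2}e^{-2c\norm\theta^2}.
\]
\end{lemma}

\begin{proof}
Let $\theta'\in\theta+[0,1/(nd)]^d$, so that
$\sum_l\abs{\theta_l'-\theta_l}\le1/n$. The function $\psi$ is bounded by one and
$1$-Lipschitz, so
\[
 \norm{\mu_{\theta'}-\mu_\theta}_\infty
 \le\sum_{j\ge0}\abs{\beta_j'-\beta_j}
 +\sum_{j\ge1}\abs{\beta_j}\sum_{l=0}^p\abs{\gamma_{jl}'-\gamma_{jl}}
 \le\frac{1+\norm\theta}{n}.
\]
Also $\norm{\theta'}^2\le\norm\theta^2+2(1+\norm\theta)$. Since $\rho_\tau$ is
$1$-Lipschitz, it follows that $w(\theta')\ge e^{-L(1+\norm\theta)}w(\theta)$
with $L=1+\sigma_0^{-2}$. Integrating over the cube gives
\[
 Z\ge(nd)^{-d}e^{-L(1+\norm\theta)}w(\theta)\qquad\text{for every }\theta .
\]
The geometric mean of this inequality at $\theta$ and at $\theta^*$ yields
\[
 \frac{w(\theta)}Z\le(nd)^d
 \left\{\frac{R_n(\theta)}{R_n(\theta^*)}\right\}^{1/2}
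 \exp\left\{\frac L2\big(2+\norm\theta+\norm{\theta^*}\big)
 +\frac{\norm{\theta^*}^2-\norm\theta^2}{4\sigma_0^2}\right\}.
\]
As $2c<1/(4\sigma_0^2)$, the last factor is at most $C_*e^{-2c\norm\theta^2}$.
\end{proof}

\begin{lemma}\label{lem:affinity}
For each $\epsilon>0$ there is $C_\epsilon$ such that, for all $u\in\R$,
\[
 \min(1,\abs u)\le\epsilon+C_\epsilon\{1-\alpha(u)\},\qquad
 \abs u\le\epsilon-C_\epsilon\log\alpha(u).
\]
\end{lemma}

\begin{proof}
The function $\alpha$ is positive and continuous. By the Cauchy--Schwarz
inequality, $\alpha(u)\le1$, with equality only at $u=0$. From
$\rho_\tau(z)+\rho_\tau(z-u)\ge\kappa(\abs z+\abs u)/2$ we get
$\alpha(u)\le Ce^{-\kappa\abs u/4}$. Hence both $1-\alpha(u)$ and
$-\log\alpha(u)/\abs u$ are bounded away from zero on $\{\abs u\ge\epsilon\}$.
\end{proof}

\begin{lemma}\label{lem:quantile}
Let $\ell(u)$ be either $\abs u$ or $\min(1,\abs u)$. For each $\epsilon>0$ there
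is $C_\epsilon$ such that, for all data and all $x$,
\[
 \ell\big(\hat\mu_n(x)-\mu_0(x)\big)
 \le\epsilon+C_\epsilon\int\ell\big(\mu_\theta(x)-\mu_0(x)\big)\dd\Pi_n(\theta).
\]
\end{lemma}

\begin{proof}
Put $\Delta=\hat\mu_n(x)-\mu_0(x)$ and $U=\mu_\theta(x)-\mu_0(x)$, so that
$\int F(\Delta-U)\dd\Pi_n=\tau$. We may assume $\abs\Delta>\epsilon$. If
$\Delta>\epsilon$, then $\tau\ge F(\epsilon/2)-\Pi_n(U>\Delta/2)$. If
$\Delta<-\epsilon$, then $\tau\le F(-\epsilon/2)+\Pi_n(U<\Delta/2)$. In both
cases
\[
 \Pi_n(\abs U>\abs\Delta/2)\ge
 c_\epsilon:=\min\{F(\epsilon/2)-\tau,\ \tau-F(-\epsilon/2)\}>0 .
\]
Therefore $\int\ell(U)\dd\Pi_n\ge c_\epsilon\,\ell(\Delta)/2$.
\end{proof}

\subsection{Additional Lemmas for Theorem \ref{thm:L1}}

In this subsection $k_n\le n^a$, and $n$ is sufficiently large. Let $H(t,\G)$ be
the logarithm of the least number of closed supremum norm balls of radius $t$,
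with measurable centers, that cover a class $\G$.

An \emph{atom} is a function $\psi(\gamma^T\tilde x)$ or
$\cos(\gamma^T\tilde x)$ with $\norm\gamma\le n$. Let $\A(K,B)$ consist of the
sums $\sum_j\beta_j\phi_j$ of at most $K$ atoms with $\sum_j\abs{\beta_j}\le B$.
The next lemma is Maurey's sampling argument \citep{Pi81}, which \citet{Ba93}
applied to networks.

\begin{lemma}\label{lem:atoms}
If $K,B\le n$ and $t\ge n^{-2}$, then
$H(t,\A(K,B))\le C\min(K,B^2/t^2)\log^2n$, where $C$ depends only on $p$.
\end{lemma}

\begin{proof}
One ball suffices when $t\ge B$, so let $t<B$. Round the coefficients and the
parameters of the atoms to multiples of $n^{-4}$. This changes a sum by at most
$\{K+(p+1)B\}n^{-4}\le t/2$, so
\begin{equation}\label{eq:round}
 H(t/2,\A(K,B))\le CK\log n .
\end{equation}
This proves the lemma unless $m=\lceil200p(B/t)^2\log n\rceil$ is less than $K$.

In that case, take $g=\sum_j\beta_j\phi_j\in\A(K,B)$. Let $\bar g\in\A(m,B)$ be
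the average of $m$ independent random functions, each equal to
$B\operatorname{sign}(\beta_j)\phi_j$ with probability $\abs{\beta_j}/B$, and to
zero with the remaining probability. Hoeffding's inequality gives
\[
 P\big(\abs{\bar g(x)-g(x)}>t/4\big)\le2e^{-mt^2/(32B^2)}\le2n^{-6p}.
\]
Hence some realization of $\bar g$ is within $t/4$ of $g$ at all $(n^5+1)^p$
points of the grid of mesh $n^{-5}$. Both functions are $n^2$-Lipschitz, so
$\norm{\bar g-g}_\infty\le t/2$. Now apply \eqref{eq:round} to $\A(m,B)$.
\end{proof}

Let $\NN_n$ be the class of networks with at most $2k_n$ hidden nodes and
parameter norm at most $2\sqrt n$. By the Cauchy--Schwarz inequality, its members
satisfy
\begin{equation}\label{eq:budget}
 \sum_{j\ge0}\abs{\beta_j}+\sum_{j\ge1}(1+\norm{\gamma_j})
 \le Cn^{(1+a)/2}\le n .
\end{equation}
Call a fixed weight function $\chi:\X\to[0,1]$ \emph{admissible} in each of the
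following cases:
\begin{enumerate}[label=(\roman*),nosep]
\item $\chi\equiv1$ and $a<1/2$;
\item $\chi\equiv1$ and $p\le3$;
\item $\chi$ is infinitely differentiable and vanishes near the boundary of $\X$.
\end{enumerate}
Case (iii) below uses two known ideas. The spectrum of a windowed network lies
near a union of lines, as in \citet{ES16}. Sparse trigonometric polynomials have
small covering numbers, as in \citet{RV08} and, for the $L_1$ ball,
\citet{DT23}. We prove the versions that we need.

\begin{lemma}\label{lem:cover}
Let $\chi$ be admissible and let
$\G_n=\{\chi g:g\in\NN_n,\ \norm{\chi g}_1\le1\}$. There is $b\in(0,1)$ such that
the members of $\G_n$ are bounded by $n^b$, and $H(t,\G_n)\le n^b/t$ for all
$t\ge1/n$.
\end{lemma}

\begin{proof}
By \eqref{eq:budget}, the first claim holds for any $b>(1+a)/2$. For the second,
note that $\min(K,B^2/t^2)\le\sqrt K\,B/t$. So for $K\le n/4$ and $t\ge n^{-2}$,
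Lemma~\ref{lem:atoms} gives
\begin{equation}\label{eq:few}
 H\big(t,\A(K,2\sqrt{Kn})\big)\le CK\sqrt n\,(\log^2n)/t .
\end{equation}

\emph{Case (i).} The constant $1$ is an atom, so $\NN_n\subset\A(K,2\sqrt{Kn})$
with $K=2k_n+1$. Since $a+1/2<1$, \eqref{eq:few} proves the claim.

\emph{Case (ii).} Write $g\in\G_n$ as $g_0+g_1$, where $g_1$ collects the nodes
with $\norm{\gamma_j}>n^{0.28}$. There are at most $K=\lfloor4n^{0.44}\rfloor$
such nodes, so $g_1\in\A(K,2\sqrt{Kn})$.

Divide $\X$ into $m^p\le8n^{0.9}$ cubic cells of side $1/m$, where
$m=\lceil n^{0.3}\rceil$. Let $T$ act on each cell $Q$ as the $L_2(Q)$ projection
onto polynomials of degree less than $150$. Rescaling $Q$ to the unit cube shows
that
\begin{equation}\label{eq:proj}
 \sup_Q\abs{Tf}\le Cm^p\int_Q\abs f\dd x\le C\norm f_\infty .
\end{equation}
We treat the three terms of $g=(g_0-Tg_0)+(g_1-Tg_1)+Tg$ in turn.

All derivatives of $\psi$ are bounded. By Taylor's theorem and
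\eqref{eq:budget}, $g_0$ is therefore within $Cn(n^{0.28}/m)^{150}\le Cn^{-2}$ of
such a polynomial on each cell. Hence
$\norm{g_0-Tg_0}_\infty\le Cn^{-2}\le t/3$.

By \eqref{eq:few} and \eqref{eq:proj}, the functions $g_1-Tg_1$ have a
$t/3$-cover of log-cardinality at most $Cn^{0.94}(\log^2n)/t$.

Finally, $\norm g_1\le1$ and \eqref{eq:proj} show that $\abs{Tg}\le Cm^p$, and
that $\abs{Tg}$ exceeds $t/3$ on at most $Cm^p/t$ cells. On each of these cells,
approximate $Tg$ to within $t/3$ by one of $n^C$ fixed polynomials. On the other
cells, approximate it by zero. This gives a $t/3$-cover of log-cardinality at
most $Cm^p(\log n)/t$. Altogether, $H(t,\G_n)\le Cn^{0.94}(\log^2n)/t$.

\emph{Case (iii).} Choose $\delta>0$ with $(1+a)/2+p\delta<1$. Consider one node,
with $\gamma=(\gamma_0,\xi)$ and $\xi\in\R^p$, and put $s=1+\norm\gamma$. The
derivatives of order $r$ of $\chi(x)\psi(\gamma^T\tilde x)$ are $O(s^r)$ in every
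direction, and $O(1)$ in directions orthogonal to $\xi$. Integrating by parts $r$
times, we see that its Fourier coefficient at $\omega\in\mathbb Z^p$ has modulus
at most
\[
 C_r\min\big\{(s/\norm\omega)^r,\ \operatorname{dist}(\omega,\R\xi)^{-r}\big\}.
\]
The tube
$\{\norm\omega\le sn^\delta,\ \operatorname{dist}(\omega,\R\xi)\le n^\delta\}$
contains at most $Csn^{p\delta}$ lattice points. For $r>p$, the moduli of the
coefficients outside it sum to at most $C_r(sn^\delta)^pn^{-r\delta}$. Since
$s\le3\sqrt n$, this is below $n^{-3}$ for a large fixed $r$. The same bounds
hold for $\chi$ itself, with $\xi=0$ and $s=1$.

By \eqref{eq:budget}, each member of $\G_n$ is therefore uniformly within
$n^{-2}$ of a real trigonometric polynomial with at most
$S=\lceil Cn^{(1+a)/2+p\delta}\rceil$ frequencies, all of norm at most
$3n^{1/2+\delta}=o(n)$. Let $\mathcal T$ be the set of these approximants. They
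have $L_1$ norm at most $2$, and hence supremum norm at most $2S$.

Suppose that a subset of $\mathcal T$ has diameter at most $u$ in the supremum
norm, where $t/2<u\le4S$. The difference $f$ of two of its members has at most
$2S$ frequencies, and $\int f^2\le\norm f_\infty\norm f_1\le4u$. Denote its
Fourier coefficients by $z_\omega$. Parseval's identity and the Cauchy--Schwarz
inequality give
\[
 f(x)=\sum_\omega\abs{z_\omega}\cos(2\pi\omega^Tx+\arg z_\omega)
 \in\A\big(2S,\sqrt{8Su}\big).
\]
Fix one member of the subset and apply Lemma~\ref{lem:atoms}, with radius $u/4$,
to the differences from it. This splits the subset into at most
$\exp\{CS(\log^2n)/u\}$ pieces of diameter at most $u/2$. Start from $\mathcal T$
and $u=4S$, and repeat until $u\le t/2$. Summing the geometric series gives
$H(t,\G_n)\le H(t/2,\mathcal T)\le CS(\log^2n)/t$.
\end{proof}

The last lemma applies, at each dyadic level, a margin argument of the kind used
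by \citet{Bt98}.

\begin{lemma}\label{lem:compare}
Let $\chi$ be admissible. There are constants $\epsilon_n\to0$ such that, with
probability tending to one,
\[
 \norm{\chi g}_1\le24\norm g_n+\epsilon_n\qquad\text{for all }g\in\NN_n .
\]
\end{lemma}

\begin{proof}
Let $\lambda$ be Lebesgue measure on $\X$, and let $\lambda_n$ be the empirical
measure of the covariates. For a fixed set $A$,
\[
 \E e^{-n\lambda_n(A)}=\{1-(1-e^{-1})\lambda(A)\}^n\le e^{-n\lambda(A)/2}.
\]
By Markov's inequality, $\lambda(A)\le2\lambda_n(A)+2u/n$ except with probability
at most $e^{-u}$.

Take $b$ from Lemma~\ref{lem:cover}, and let $t$ range over the numbers
$2^j/n\le n^b$, $j=0,1,\dots$. For each $t$, and each center $v$ of a smallest
$t$-cover of $\G_n$, apply the last inequality with $A=\{\abs v>2t\}$ and
$u=u_t:=n^b/t+\log n$. The total exceptional probability is $O(n^{-1}\log n)$.
If $\norm{f-v}_\infty\le t$, then $\{\abs f>3t\}\subset A\subset\{\abs f>t\}$.
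So, outside the exceptional event,
\[
 \lambda(\abs f>3t)\le2\lambda_n(\abs f>t)+2u_t/n
 \qquad\text{for all }f\in\G_n\text{ and all }t .
\]
For $0\le z\le n^b$, summing geometric series shows that
$z\le3/n+\sum_t3t\,I(z>3t)$ and $\sum_tt\,I(z>t)\le2z$. Consequently
\[
 \norm f_1\le12\norm f_n+\epsilon_n\quad\text{for all }f\in\G_n,\qquad
 \epsilon_n=\frac3n+\frac6n\sum_ttu_t=O(n^{b-1}\log n).
\]
This proves the lemma when $\norm{\chi g}_1\le1$. If $s=\norm{\chi g}_1>1$, then
$g/s\in\NN_n$, because we may divide the output weights by $s$. Thus
$\chi g/s\in\G_n$ and $1\le12\norm g_n/s+\epsilon_n$. This gives
$s\le24\norm g_n$ as soon as $\epsilon_n\le1/2$.
\end{proof}

\section{Posterior Consistency Theorem Proofs}\label{app:thms}

We use the universal approximation theorem in the following form
\citep{Cy89,Fu89}: finite sums $\sum_j\beta_j\psi(\gamma_j^T\tilde x)$ are dense
in the continuous functions on $\X$ under the supremum norm. They are therefore
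dense in $L_1(\X)$. So we can choose a fixed network $\mu^*$ with
$\norm{\mu^*-\mu_0}_1$ as small as we wish.

\subsection{Theorem \ref{thm:moment} Proof}\label{pf:moment}

Fix a network $\mu^*$. Since $\rho_\tau$ is $1$-Lipschitz,
$R_n(\theta^*)\ge\exp(-n\norm{\mu^*-\mu_0}_n)$. For large $n$,
Lemma~\ref{lem:density} therefore gives
\[
 nM_n\le\log C_*+d\log(nd)+\frac n2\norm{\mu^*-\mu_0}_n
 +\log\int e^{nD_n(\theta)}R_n(\theta)^{1/2}e^{-c\norm\theta^2}\dd\theta .
\]
By \eqref{eq:cond} and Fubini's theorem, the last integral has expectation at
most $(\pi/c)^{d/2}$. Jensen's inequality now yields
\[
 \E M_n\le\frac{\log C_*+d\log\big(nd\sqrt{\pi/c}\,\big)}n
 +\frac12\norm{\mu^*-\mu_0}_1 .
\]
The first term tends to zero because $d\log n=o(n)$. The second is arbitrarily
small, so $\E M_n\to0$. Finally, $\int D_n\dd\Pi_n\le M_n$, again by Jensen's
inequality. \qed

\subsection{Corollary \ref{cor} Proof}\label{pf:cor}

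By the definition of $\alpha$ and the independence of the observations,
\[
 \E\big[R_n(\theta)^{1/2}\mid X_1,\dots,X_n\big]
 =\prod_{i=1}^n\alpha\big(\mu_\theta(X_i)-\mu_0(X_i)\big),\qquad
 \E R_n(\theta)^{1/2}=\Big\{1-\tfrac12D_H^2(f_\theta,f_0)\Big\}^n .
\]
Hence \eqref{eq:cond} holds for each of the choices
\[
 D_n(\theta)=\tfrac12D_H^2(f_\theta,f_0)\qquad\text{and}\qquad
 D_n(\theta)=-\frac1n\sum_{i=1}^n\log\alpha\big(\mu_\theta(X_i)-\mu_0(X_i)\big).
\]

With the first choice, Theorem~\ref{thm:moment} gives
$\int D_H^2(f_\theta,f_0)\dd\Pi_n\pto0$, and Markov's inequality proves (a).
Since $\epsilon$ is arbitrary in Lemma~\ref{lem:affinity}, we also get
$\iint\min(1,\abs{\mu_\theta-\mu_0})\dd x\dd\Pi_n\pto0$. Integrating
Lemma~\ref{lem:quantile} over $x$ then proves (b).

With the second choice, Lemma~\ref{lem:affinity} gives
$\norm{\mu_\theta-\mu_0}_n\le\epsilon+C_\epsilon D_n(\theta)$, so
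$\int\norm{\mu_\theta-\mu_0}_n\dd\Pi_n\pto0$. Averaging Lemma~\ref{lem:quantile}
over $x=X_1,\dots,X_n$ completes the proof of (c). \qed

\subsection{Theorem \ref{thm:L1} Proof}\label{pf:L1}

For (a), take $\chi\equiv1$. For (b), take a smooth $\chi:\X\to[0,1]$ that equals
one on $[\eta,1-\eta]^p$ and vanishes near the boundary. In both cases $\chi$ is
admissible. By Lemma~\ref{lem:quantile}, it suffices to show that
\begin{equation}\label{eq:goal}
 \int\norm{\chi(\mu_\theta-\mu_0)}_1\dd\Pi_n\pto0 .
\end{equation}

First suppose that $\norm\theta^2>n$. Then
\[
 \norm{\mu_\theta-\mu_0}_1\le\sqrt{k_n+1}\,\norm\theta+\norm{\mu_0}_1
 \le C\norm\theta^2\le Ce^{-cn/2}e^{c\norm\theta^2}.
\]
Apply Theorem~\ref{thm:moment} with $D_n=0$. These parameters contribute at most
$Ce^{-n(c/2-M_n)}\pto0$ to \eqref{eq:goal}.

Now suppose that $\norm\theta^2\le n$, and fix a network $\mu^*$. For large $n$,
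all the differences $\mu_\theta-\mu^*$ belong to $\NN_n$. By
Lemma~\ref{lem:compare} and the triangle inequality, with probability tending to
one all such $\theta$ satisfy
\[
 \norm{\chi(\mu_\theta-\mu_0)}_1\le24\norm{\mu_\theta-\mu_0}_n
 +24\norm{\mu^*-\mu_0}_n+\norm{\mu^*-\mu_0}_1+\epsilon_n .
\]
Integrate against $\Pi_n$. Use Corollary~\ref{cor}(c) for the first term on the
right, and the law of large numbers for the second. The integral in
\eqref{eq:goal} is then at most $25\norm{\mu^*-\mu_0}_1+o_P(1)$. Since
$\norm{\mu^*-\mu_0}_1$ is arbitrarily small, \eqref{eq:goal} follows. \qed

\end{document}
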